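\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\blam}{\overline{\lambda}}
\newcommand{\uV}{\underline{V}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\onenorm}[1]{\left\|#1\right\|_1}
\newcommand{\infnorm}[1]{\left\|#1\right\|_\infty}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\spn}{sp}

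\title{Bisimulation Metrics Can be Approximated in Subquartic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster algorithm for the discounted optimal transport distance between two finite Markov chains, and hence for bisimulation metrics. For chains with at most $n$ states, costs in $[0,1]$ and discount factor $\gamma$, Calo et al.\ (2024) proved that Sinkhorn Value Iteration finds an $\eps$-optimal coupling in $O((1-\gamma)^{-5}\eps^{-2}\log n)$ iterations, each of which solves a fixed-point equation exactly. Our method needs $O((1-\gamma)^{-2}\eps^{-1}\log n)$ iterations, all in closed form, and we show that neither exponent can be lowered within a broad class of Sinkhorn-like methods. An iteration amounts to three matrix products. It takes $O(n^{3.251})$ arithmetic operations, or $\tO(n^{3.626})$ amortized expected time in finite precision. To our knowledge these are the first running times below $n^4$ for this problem. At any fixed relative accuracy and for every discount factor, they improve by a power of $n$ on value iteration with a nearly-linear-time transport solver.
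\end{abstract}

\section{Introduction}\label{sec:intro}

How far apart are two random processes? For Markov chains, formal verification has answered this question with \emph{bisimulation metrics} \citep{DGJP99,vBW01}, which reinforcement learning later adopted for building state representations \citep{FPP04}. Probability theory has answered it with \emph{optimal transport} along couplings that respect the order of time \citep{Mou21,OMN22,BWW24}. \citet{Calo24} observed that the two answers agree, and described the common distance by a finite linear program (LP).

Computing the distance remains expensive. Consider chains on state spaces $\X$ and $\Y$ of size at most $n$, with ground cost $c$ and discount factor $\gamma$. The main theorem of \citet[Theorem~2]{Calo24} states that their Sinkhorn Value Iteration (SVI) returns an $\eps$-optimal coupling after
\[
 \frac{324\infnorm{c}^2\log|\X||\Y|}{(1-\gamma)^5\eps^2}
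\]
iterations. Their Sinkhorn Policy Iteration (SPI) saves one factor of $1/(1-\gamma)$. Both guarantees assume that every iteration finds the exact fixed point of an operator, and one application of that operator takes order $n^4$ operations. In theory, a stronger competitor is the value iteration of \citet{FPP04} combined with the transport solver of \citet{vdB20}. This takes $\tO(n^4/(1-\gamma))$ time, because each sweep solves $n^2$ transport problems of size $n\times n$. All these running times are at least quadratic in the size of the input, which consists of $O(n^2)$ numbers.

In this paper we reduce the number of iterations to
\[
 \frac{128\infnorm{c}\log|\X||\Y|}{(1-\gamma)^2\eps},
\]
remove the inner fixed-point problem, and bring the cost of an iteration polynomially below $n^4$. We first replace the constraints of the LP by an exact penalty, which turns it into a game between a simplex and a box. We solve this game with an explicit scheme based on the area-convex regularization of \citet{She17} and \citet{JST19}. The iterates have $n^4$ entries, but each is a product of three much smaller arrays, so it can be handled by fast matrix multiplication without being written out. We also obtain the distances for all pairs of initial states at a logarithmic overhead, and prove a lower bound that matches both exponents of the iteration count. Appendix~\ref{app:related} describes the origin of each tool.

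\paragraph{Notations.} The probability simplex on a finite set $\mathcal{Z}$ is $\Delta_{\mathcal{Z}}$, and the pair $(x,y)$ is shortened to $xy$. Products, quotients, powers, absolute values and inequalities between vectors are entrywise. We write $\spn(V)=\max V-\min V$, and $\clip$ is the entrywise projection onto $[-1,1]$. Logarithms are natural unless a base is shown. The symbol $\tO$ hides factors polylogarithmic in $n$, $1/(1-\gamma)$ and the inverse accuracy.

\section{Preliminaries}\label{sec:prelim}

We are given two Markov chains with finite state spaces $\X,\Y$ and transition kernels $P_\X,P_\Y$, a nonzero cost $c:\X\times\Y\to[0,\infty)$, and $\gamma\in(0,1)$. Put $\Sw=\X\times\Y$, $N=|\Sw|$ and $n=\max\{|\X|,|\Y|\}$, and assume $N\ge2$. Elements of $\Sw$ are written $s=xy$ and $s'=x'y'$, and a pair $e=(s,s')$ is called a \emph{transition}. The initial pair has law $\nu_0\in\Delta_\Sw$, the case of main interest being $\nu_0=\delta_{x_0y_0}$.

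\subsection{Optimal transport between Markov chains}

Let $\Pi_{xy}\subseteq\Delta_\Sw$ be the set of distributions with marginals $P_\X(\cdot|x)$ and $P_\Y(\cdot|y)$. A \emph{valid transition coupling} is a kernel $\pi$ on $\Sw$ with $\pi(\cdot|s)\in\Pi_s$ for every $s$. Write $(\pi V)(s)=\sum_{s'}\pi(s'|s)V(s')$, and let $(S_t)$ be the chain with kernel $\pi$. The value function
\[
 V^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^tc(S_t)\,\Big|\,S_0=s\Big]
\]
satisfies $V^\pi=c+\gamma\pi V^\pi$. The transport distance $V^*(xy)$ is the least expected discounted cost of a bicausal coupling of the chains started at $x$ and $y$. We need only the following facts about it (\citealp[Theorem~1]{Mou21}; \citealp[Appendix~B]{Calo24}). We have $V^*\le V^\pi$ for every valid $\pi$, with equality for some valid $\pi$, and $V^*$ is the unique solution of
\begin{equation}\label{eq:bellman}
 V^*(s)=c(s)+\gamma\min_{p\in\Pi_s}\ip{p}{V^*}\qquad(s\in\Sw).
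\end{equation}

\subsection{Bisimulation metrics}

For a labeling $r$ of the states with values in $[0,1]$, the bisimulation metric is the solution of \eqref{eq:bellman} with $c(xy)=(1-\gamma)|r(x)-r(y)|$. Accordingly, we call a cost \emph{normalized} if $\infnorm{c}\le1-\gamma$. All value functions then lie in $[0,1]$. Any instance can be normalized by dividing $c$ and $\eps$ by $\infnorm{c}/(1-\gamma)$, and we call the resulting $\eps$ the \emph{relative accuracy}.

\subsection{Models of computation}

As is customary for Sinkhorn-type methods, an \emph{arithmetic operation} is a field operation, comparison, exponential or logarithm of real numbers, or a uniform random draw. We also give bounds for the word RAM, where the inputs are rationals of logarithmic bit length and numerical precision has to be paid for.

Throughout, $\kappa<4$ is any constant larger than the rectangular matrix multiplication exponent $\omega(1,2,1)\ge3$. Thus a matrix product with dimensions $n,n,n^2$, in any order, has a bilinear algorithm with $O(n^\kappa)$ operations. One may take $\kappa=3.251$ \citep{ADVXXZ25}. The bounds in the recent preprint of \citet{Uzn26} allow any $\kappa>25/8$, but the numerical exponents quoted here do not rely on it.

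\section{Optimal transport between Markov chains as a box--simplex game}\label{sec:game}

Let $\I=\Sw\times(\X\sqcup\Y)$. For $(xy,u)\in\I$, let $P(u|xy)$ be $P_\X(u|x)$ if $u\in\X$ and $P_\Y(u|y)$ if $u\in\Y$. For $\mu\in\Delta_{\Sw\times\Sw}$, define the \emph{inflow} $\nu_\mu\in\Delta_\Sw$ by
\[
 \nu_\mu(s)=(1-\gamma)\nu_0(s)+\gamma\sum_{\hat s}\mu(\hat s,s),
\]
and define the \emph{current} and \emph{required} marginals by
\[
 (C\mu)(s,x')=\sum_{y'}\mu(s,x'y'),\qquad (C\mu)(s,y')=\sum_{x'}\mu(s,x'y'),\qquad (R\mu)(s,u)=\nu_\mu(s)P(u|s).
\]
Since $\mu$ has mass one, $R$ is given by the matrix whose entry in row $(s,u)$ and column $(\hat s,s')$ is $P(u|s)\big((1-\gamma)\nu_0(s)+\gamma\mathbb{I}_{\{s'=s\}}\big)$. Both $C$ and $R$ are nonnegative matrices whose columns sum to $2$. Set $A=R-C$ and $D=R+C$, so that
\begin{equation}\label{eq:columns}
 |A|\le D\quad\text{and every column of $D$ sums to $4$.}
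\end{equation}
With $c(s,s')=c(s)$, the LP of \citet{Calo24} minimizes $\ip{\mu}{c}$ subject to $A\mu=0$. We consider instead the game with payoff $\ip{\mu}{c+A\tr\lambda}$, where $\mu\in\Delta_{\Sw\times\Sw}$ minimizes and $\lambda\in[-1,1]^\I$ maximizes. The two players can respectively guarantee
\[
 U(\mu)=\ip{\mu}{c}+\onenorm{A\mu}\qquad\text{and}\qquad L(\lambda)=\min_e\,(c+A\tr\lambda)(e).
\]
In terms of $V_\lambda(s)=\sum_uP(u|s)\lambda(s,u)$, the adjoints are
\begin{equation}\label{eq:adjoint}
 (C\tr\lambda)(s,x'y')=\lambda(s,x')+\lambda(s,y'),\qquad (R\tr\lambda)(s,s')=(1-\gamma)\ip{\nu_0}{V_\lambda}+\gamma V_\lambda(s').
\end{equation}

A strategy $\mu$ with positive entries is turned into a valid transition coupling $\round(\mu)$ by the procedure of \citet{ANR17}. At $s=xy$, start from the $\X\times\Y$ matrix $F=\mu(s,\cdot)/\nu_\mu(s)$. Scale down each row whose sum exceeds $P_\X(x'|x)$ until equality holds, obtaining $F'$. Do the same with the columns of $F'$ and $P_\Y(y'|y)$, obtaining $F''$. The row and column deficits $\alpha,\beta\ge0$ of $F''$ both have mass $\theta=1-\onenorm{F''}$, where $\onenorm{\cdot}$ sums absolute entries. The coupling at $s$ is $F''+\alpha\beta\tr/\theta$, with the second term omitted if $\theta=0$.

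Note that $F$ is normalized by the inflow and not by its own mass. This choice lets a single penalty account for violations of both the marginal constraints and the conservation of flow.

\begin{lemma}\label{lem:primal}
Let $\mu\in\Delta_{\Sw\times\Sw}$ have positive entries and let $\pi=\round(\mu)$. If $V\le c+\gamma\pi V$ and $\infnorm{c}+\gamma\spn(V)\le1$, then $(1-\gamma)\ip{\nu_0}{V}\le U(\mu)$. For a normalized cost, this applies to $V=V^\pi$.
\end{lemma}

In the other direction, every strategy of the second player bounds all distances from below.

\begin{lemma}\label{lem:dual}
Let $\ell\le L(\lambda)$, and define $\sigma=c+A\tr\lambda-\ell\ge0$ and $\uV=V_\lambda-\ip{\nu_0}{V_\lambda}+\ell/(1-\gamma)$. For every valid $\pi$ and every $s$,
\[
 V^\pi(s)-\uV(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\sigma(S_t,S_{t+1})\,\Big|\,S_0=s\Big].
\]
In particular, $\uV\le V^*$ and $L(\lambda)\le(1-\gamma)\ip{\nu_0}{V^*}$.
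\end{lemma}

Both lemmas are proved in Appendix~\ref{app:tools}. They reduce our task to making $U(\mu)-L(\lambda)$ small.

\section{Optimistic Occupancy Scaling}\label{sec:alg}

SVI restores one family of constraints at a time and keeps no account of how much the other has been violated. Our method, \emph{Optimistic Occupancy Scaling} (OOS), enforces neither family exactly. It records the accumulated violations and steers later iterates so as to cancel them.

\subsection{Formal definition}

Suppose that the cost is normalized. Let $\eta=1/60$, let $\mu_0$ be uniform on $\Sw\times\Sw$, and let $z_0=\lambda_0=0\in\mathbb{R}^\I$. For $k=1,\dots,K$, compute
\begin{align}
 \lambda_k&=\clip\left(\frac{z_{k-1}+A\mu_{k-1}}{D\mu_{k-1}}\right),\label{eq:lambda}\\
 \mu_k&\propto\mu_{k-1}\exp(-\eta g_k),\qquad\text{where }\ g_k=c+A\tr\lambda_k+\tfrac12D\tr(\lambda_k^2-\lambda_{k-1}^2),\label{eq:mu}\\
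 z_k&=z_{k-1}+A\mu_k.\label{eq:z}
\end{align}
Each $\mu_k$ is scaled to have mass one. Its entries are positive, so the quotient in \eqref{eq:lambda} is defined. With $\bmu=\frac1K\sum_{k=1}^K\mu_k$ and $\blam=\frac1K\sum_{k=1}^K\lambda_k$, the outputs are
\[
 \piout=\round(\bmu)\qquad\text{and}\qquad\hW=U(\bmu)/(1-\gamma).
\]
For a general cost, we normalize first and scale $\hW$ back at the end.

The numerator in \eqref{eq:lambda} predicts $z_k$ by assuming that the last violation will repeat. The denominator measures this prediction against the mass involved in the constraint. These masses change over time, and the quadratic term in \eqref{eq:mu} compensates for the change.

\subsection{Practical implementation}\label{sec:impl}

Let $\Lambda_k^\pm=\sum_{j=1}^k\lambda_j\pm\frac12\lambda_k^2$. The quadratic terms telescope, giving $\sum_{j=1}^kg_j=kc+R\tr\Lambda_k^+-C\tr\Lambda_k^-$. By \eqref{eq:adjoint}, it follows that
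\begin{equation}\label{eq:product}
 \mu_k(s,x'y')\propto a_k(s,x')\,b_k(s,y')\,G_k(x',y'),
\end{equation}
where
\[
 a_k(s,x')=e^{\eta(\Lambda_k^-(s,x')-kc(s))},\qquad b_k(s,y')=e^{\eta\Lambda_k^-(s,y')},\qquad G_k(x',y')=e^{-\eta\gamma V_{\Lambda_k^+}(x'y')}.
\]
Thus every state pair rescales the rows and columns of the same kernel $G_k$. The updates use $\mu_k$ only through its sums over $y'$, over $x'$ and over $s$. Up to normalization, these \emph{three marginals} are
\begin{equation}\label{eq:three}
 a_k\odot(b_kG_k\tr),\qquad b_k\odot(a_kG_k),\qquad G_k\odot(a_k\tr b_k),
\end{equation}
where $\odot$ is the entrywise product and the parentheses contain matrix products. The rest of an iteration takes $O(n^3)$ operations. Even with schoolbook multiplication, $\hW$ can therefore be computed while storing only $O(n^3)$ numbers.

\subsection{Convergence guarantees}\label{sec:guarantees}

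Our first result bounds the number of iterations.

\begin{theorem}\label{thm:main}
Let $\nu_0\in\Delta_\Sw$ and $\eps>0$, and run OOS for
\[
 K\ge\frac{128\infnorm{c}\log|\X||\Y|}{(1-\gamma)^2\eps}
\]
iterations. Then $\piout$ is a valid transition coupling, and
\[
 \ip{\nu_0}{V^*}\le\ip{\nu_0}{V^{\piout}}\le\hW\le\ip{\nu_0}{V^*}+\eps.
\]
In particular, for $\nu_0=\delta_{x_0y_0}$ we have $V^{\piout}(x_0y_0)\le V^*(x_0y_0)+\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The next result, proved in Appendix~\ref{app:time}, bounds the total running time.

\begin{theorem}\label{thm:time}
Let the cost be normalized, let $\eps\in(0,1]$, and let $K=\big\lceil\frac{128\log N}{(1-\gamma)\eps}\big\rceil$.
\begin{enumerate}
\item[(a)] With $O(Kn^\kappa)$ arithmetic operations, one can deterministically compute $\hW$ and a representation of $\piout$ from which a transition can be sampled in $O(n+\log K)$ operations.
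\item[(b)] Let $\delta\in(0,1/2)$. With $\tO(Kn^\kappa\log(1/\delta))$ arithmetic operations, one can compute a function $\widehat V$ and at most $1+\log_2N$ valid couplings, and assign one of them, $\pi_s$, to each $s$. With probability at least $1-\delta$, all $s\in\Sw$ satisfy $\widehat V(s)\le V^*(s)\le V^{\pi_s}(s)\le\widehat V(s)+\eps$.
\item[(c)] On a word RAM, a number within $2\eps$ of $\ip{\nu_0}{V^*}$ can be computed, with no probability of error, in expected time
\[
 \tO\big(Kn^\kappa\min\{K,\,n^{(4-\kappa)/2}\}\big).
\]
\end{enumerate}
\end{theorem}

Hence a bisimulation metric can be approximated with
\[
 \tO\left(\frac{n^{3.251}}{(1-\gamma)\eps}\right)\text{ arithmetic operations,}\qquad\text{or in}\qquad\tO\left(\frac{n^{3.626}}{(1-\gamma)\eps}\right)\text{ expected word-RAM time.}
\]
For every $\gamma$, these bounds are below $n^4/(1-\gamma)$ by a power of $n$ (up to logarithmic factors) when $\eps\ge n^{-0.74}$ and $\eps\ge n^{-0.37}$, respectively. Part~(c) needs an additional idea. The entries of the factors in \eqref{eq:product} can differ by a factor $e^{\Theta(K)}$, and fast matrix multiplication uses cancellations, so a direct implementation would work with numbers of order $K$ bits.

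Finally, we ask whether the exponents in Theorem~\ref{thm:main} can be lowered. An \emph{aggregation method} keeps an arbitrary record for each transition $e=(s,s')=(xy,x'y')$, initially $(c(s),\nu_0(s),P_\X(x'|x),P_\Y(y'|y))$. In each round, the record of $e$ is replaced by a function of itself and of the multisets of records in seven groups:
\begin{itemize}
\item the row $\{(s,x'y''):y''\in\Y\}$ and the column $\{(s,x''y'):x''\in\X\}$;
\item the transitions leaving $s$, those entering $s$, those leaving $s'$, and those entering $s'$;
\item all transitions.
\end{itemize}
The output is a function of the multiset of all final records. These functions may depend on the round and on $\gamma,\eps,|\X|,|\Y|$, but not on $e$, and their complexity is unrestricted. A constant number of rounds suffices for an iteration of OOS, for a Sinkhorn step at every state pair, or for one application of the operators of SVI and SPI.

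\begin{theorem}\label{thm:lower}
Let $\gamma\in[1/2,1)$ and $0<\eps<\frac1{4(1-\gamma)}$, and set $K^*=\max\big\{\frac1{8(1-\gamma)\eps},\frac1{4(1-\gamma)}\big\}$. An aggregation method that estimates $V^*(x_0y_0)$ within $\eps$ on all instances with $\infnorm{c}=1$ and $n\le4K^*+2$ needs at least $K^*-3$ rounds.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that such a method uses $(1-\gamma)^{-a}\eps^{-b}\,\mathrm{polylog}(n)$ rounds throughout this range. Fixing $\gamma$ shows that $b\ge1$, and taking $\eps=\frac1{8(1-\gamma)}$ shows that $a\ge b+1$. The pair $(a,b)=(2,1)$ of Theorem~\ref{thm:main} is therefore the smallest possible in both coordinates.

\section{Discussion}\label{sec:discussion}

We close with an extension and with the questions that remain open.

\paragraph{Instances with small span.} Suppose that a bound $B\ge\infnorm{c}+\gamma\spn(V^*)$ is known, and divide the cost by $B$ in place of $\infnorm{c}/(1-\gamma)$. Lemma~\ref{lem:primal} then applies to $V=V^*$, and our bound \eqref{eq:gap} on the duality gap requires only $0\le c\le1$. So $\hW$ is $\eps$-accurate after $128B\log N/((1-\gamma)\eps)$ iterations. This saves another factor of the horizon when the span stays bounded, although it gives no guarantee for $\piout$.

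\paragraph{Limitations of the theory.} Our running times are polynomial in $1/\eps$ and $1/(1-\gamma)$. Value iteration with a flow solver keeps the better bound at very high accuracy and on very sparse chains, and general LP solvers do so when $\gamma$ is extremely close to one. We do not know whether subquartic time is possible with polylogarithmic dependence on $1/\eps$. Theorem~\ref{thm:lower} concerns a restricted class of methods, and it determines the two exponents without matching Theorem~\ref{thm:main} for every pair $(\gamma,\eps)$. We avoid the inner loop of SVI by changing the algorithm, so the conjecture of \citet{Calo24} on truncating that loop is not addressed. The subquartic bounds rely on fast matrix multiplication, and we have not evaluated OOS numerically.

\appendix

\section{Extended discussion of related work}\label{app:related}

\subsection{Distances between Markov chains}

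\citet{CvBW12} showed that bisimulation metrics of Markov chains can be computed exactly in polynomial time, and \citet{SP26} relate the version with actions to robust Markov decision processes. \citet{OMN22} and \citet{BWW24} call Sinkhorn's algorithm inside policy iteration and value iteration, respectively. The closest work to ours is \citet{Calo24}, from which we take the LP and the form of its constraints. Their algorithms build on the Mirror Sinkhorn method of \citet{BB23} and share its $\eps^{-2}$ rate.

\citet{Calo25} study the harder setting in which the kernels are accessible only through samples. They run a stochastic primal-dual method with box-constrained multipliers on a related LP. For fixed $\gamma$, it takes $\tO(n^3\eps^{-2})$ iterations of cost $\Theta(n^4)$. \citet{Calo26} use that method to fit parametric chains, and name its quartic time and memory as a limit on the size of the chains they can handle.

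\subsection{Box--simplex games and matrix products}

Weighting a quadratic regularizer on the box by the current point of the simplex is the idea of \citet{She17}. \citet{JST19} applied it to static transport, together with an $\ell_1$ penalty and the rounding of \citet{ANR17}. Box--simplex formulations of ordinary Markov decision processes appear in \citet{JS20}. \citet[Theorem~1]{JT23} solve general box--simplex games at the rate we need. Given Lemmas~\ref{lem:primal} and~\ref{lem:dual}, their solver would also yield the order of the bound in Theorem~\ref{thm:main}, and we claim no new rate for general games. We use our own scheme because it has a single sequence of primal iterates and a short analysis that tolerates numerical errors, which Theorem~\ref{thm:time} exploits. Its prediction step follows \citet{RS13}, and pairing an optimistic player with one who moves second follows \citet{WA18}.

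\citet{Cut13} already noted that Sinkhorn steps for many problems with a common kernel form a matrix product. Equation~\eqref{eq:product} shows that this structure persists for our iterates on the whole dynamic LP. In the finite-precision algorithm, the encoding of exponents by monomials is the classical one from shortest-path algorithms \citep{AGM97}. Reducing exponents modulo a random prime and subtracting the false terms is an idea of \citet{CDXZ22}, who used it for min-plus products. Here the false terms are found by using the slow drift of the iterates. The proof of Theorem~\ref{thm:lower} is an indistinguishability argument of the kind used for color refinement \citep{CFI92}.

\section{The proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove the two lemmas of Section~\ref{sec:game} and a stability estimate. We then bound the accumulated constraint violations and the regret of the iterates $\mu_k$. The same sum of relative entropies appears in these two bounds with opposite signs.

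\subsection{General tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
Fix $s=xy$ and use the notation of the rounding procedure. Let $p=P_\X(\cdot|x)$ and $q=P_\Y(\cdot|y)$. The row sums of $F'$ are $\min\{p,F\mathbf1\}$, so $1-\onenorm{F'}\le\onenorm{p-F\mathbf1}$. The column scaling removes mass $\onenorm{((F')\tr\mathbf1-q)_+}$, which is at most $\onenorm{F\tr\mathbf1-q}$ because $F'\le F$. Adding the two bounds gives
\[
 \nu_\mu(s)\,\theta\le\sum_u|(A\mu)(s,u)|.
\]
Let $v=\min V$ and $Q(s,s')=c(s)+\gamma(V(s')-v)$, which lies in $[0,1]$ by assumption. Since $F''\le F$ and the added rank-one term has mass $\theta$,
\[
 V(s)-\gamma v\le\sum_{s'}\pi(s'|s)Q(s,s')\le\sum_{s'}F(s')Q(s,s')+\theta.
\]
Multiply by $\nu_\mu(s)$ and sum over $s$. The terms $\gamma v$ cancel because $\nu_\mu$ and $\mu$ both have mass one, leaving
\[
 \ip{\nu_\mu}{V}\le\ip{\mu}{c}+\gamma\sum_{s,s'}\mu(s,s')V(s')+\onenorm{A\mu}.
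\]
The left-hand side equals $(1-\gamma)\ip{\nu_0}{V}+\gamma\sum_{s,s'}\mu(s,s')V(s')$, which proves the inequality. For a normalized cost we have $\spn(V^\pi)\le1$, so $V^\pi$ meets both conditions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Validity of $\pi$ gives $\sum_{x'y'}\pi(x'y'|s)\big(\lambda(s,x')+\lambda(s,y')\big)=V_\lambda(s)$. Hence, by \eqref{eq:adjoint},
\begin{align*}
 \sum_{s'}\pi(s'|s)\sigma(s,s')&=c(s)+(1-\gamma)\ip{\nu_0}{V_\lambda}+\gamma(\pi V_\lambda)(s)-V_\lambda(s)-\ell\\
 &=c(s)+\gamma(\pi\uV)(s)-\uV(s).
\end{align*}
Evaluate this at $S_t$, multiply by $\gamma^t$, take expectations and sum over $t$. The terms involving $\uV$ telescope, which gives the identity. Taking $\pi$ optimal shows $\uV\le V^*$. The last claim follows by choosing $\ell=L(\lambda)$, since $\ip{\nu_0}{\uV}=\ell/(1-\gamma)$.
\end{proof}

For later use, we analyze a slightly more general iteration. Assume only that $0\le c\le1$. Let $\mu_k$ and $z_k$ be given by \eqref{eq:mu} and \eqref{eq:z}, where $\lambda_1,\dots,\lambda_K\in[-1,1]^\I$ are any vectors with
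\begin{equation}\label{eq:vi}
 \ip{\lambda-\lambda_k}{\ z_{k-1}+A\mu_{k-1}-(D\mu_{k-1})\lambda_k}\le\frac1K\qquad\text{for all }\lambda\in[-1,1]^\I.
\end{equation}
The choice \eqref{eq:lambda} satisfies this with $0$ on the right, because it maximizes the concave function $\ip{\lambda}{z_{k-1}+A\mu_{k-1}}-\frac12\ip{D\mu_{k-1}}{\lambda^2}$ over the box. For the analysis only, set $\mu_{K+1}=\mu_K$ and $\lambda_{K+1}=\mathrm{sign}(z_K)$. Write $\KL_k=\sum_e\mu_k(e)\log\frac{\mu_k(e)}{\mu_{k-1}(e)}$, so that $\KL_{K+1}=0$.

\begin{lemma}\label{lem:stable}
For $1\le k\le K$, we have $|\log(\mu_k/\mu_{k-1})|\le13/60$ and
\[
 \sum_e\frac{(\mu_j(e)-\mu_{j-1}(e))^2}{\mu_{k-1}(e)}\le\frac{10}3\KL_j\qquad\text{for }j\in\{k,k+1\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:columns}, the entries of $g_k$ lie in $[-6,7]$, which gives the first claim. Consequently, $\mu_{k-1}$, $\mu_k$ and $\mu_{k+1}$ are all at most $e^{26/60}\mu_{k-1}\le\frac53\mu_{k-1}$. Taylor's theorem gives $a\log\frac ab-a+b\ge\frac{(a-b)^2}{2\max\{a,b\}}$ for $a,b>0$. Apply this with $a=\mu_j(e)$ and $b=\mu_{j-1}(e)$, and sum over $e$.
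\end{proof}

\subsection{Constraint violations}

\begin{lemma}\label{lem:violation}
The accumulated violations satisfy
\[
 \onenorm{z_K}\le\sum_{k=1}^K\ip{\mu_k}{g_k-c}+60\sum_{k=1}^K\KL_k+3.
\]
\end{lemma}

\begin{proof}
Let $\delta_k=\lambda_{k+1}-\lambda_k$ and $q_k=\frac12(\lambda_k^2-\lambda_{k-1}^2)$. Then $\lambda_k\delta_k=q_{k+1}-\frac12\delta_k^2$ and $|q_{k+1}|\le|\delta_k|$. Summation by parts gives
\begin{equation}\label{eq:parts}
 \onenorm{z_K}=\ip{\lambda_{K+1}}{z_K}=\sum_{k=1}^K\ip{\lambda_k}{A\mu_k}+\sum_{k=1}^K\ip{\delta_k}{z_k}.
\end{equation}
Fix $k$ and put $f=|\mu_k-\mu_{k-1}|$ and $f'=|\mu_{k+1}-\mu_k|$. Write $z_k=(z_{k-1}+A\mu_{k-1})+A(\mu_k-\mu_{k-1})$. Using \eqref{eq:vi} with $\lambda=\lambda_{k+1}$ on the first part and $|A|\le D$ on the second, we obtain
\begin{align*}
 \ip{\delta_k}{z_k}&\le\tfrac1K+\ip{D\mu_{k-1}}{q_{k+1}}-\tfrac12\ip{D\mu_{k-1}}{\delta_k^2}+\ip{|\delta_k|}{Df}\\
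 &\le\tfrac1K+\ip{D\mu_{k+1}}{q_{k+1}}-\tfrac12\ip{D\mu_{k-1}}{\delta_k^2}+\ip{|\delta_k|}{D(2f+f')}.
\end{align*}
The second line uses $|\mu_{k+1}-\mu_{k-1}|\le f+f'$ and $|q_{k+1}|\le|\delta_k|$. Its last two terms add up to
\begin{align*}
 &\sum_{i,e}D(i,e)\Big(|\delta_k(i)|\,(2f+f')(e)-\tfrac12\delta_k(i)^2\mu_{k-1}(e)\Big)\\
 &\qquad\le2\sum_e\frac{(2f(e)+f'(e))^2}{\mu_{k-1}(e)}&&\text{(maximizing each term over $|\delta_k(i)|$, and \eqref{eq:columns})}\\
 &\qquad\le\sum_e\frac{12f(e)^2+6f'(e)^2}{\mu_{k-1}(e)}&&\text{(since $(2a+b)^2\le6a^2+3b^2$)}\\
 &\qquad\le40\,\KL_k+20\,\KL_{k+1}&&\text{(Lemma~\ref{lem:stable}).}
\end{align*}
Substituting into \eqref{eq:parts} yields
\[
 \onenorm{z_K}\le\sum_{k=1}^K\ip{\mu_k}{A\tr\lambda_k}+\sum_{k=2}^{K+1}\ip{\mu_k}{D\tr q_k}+60\sum_{k=1}^K\KL_k+1.
\]
In the second sum, the term $k=K+1$ is at most $2$, and the term $k=1$ may be added because $q_1\ge0$. The claim follows from $g_k-c=A\tr\lambda_k+D\tr q_k$.
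\end{proof}

\subsection{Regret analysis}

\begin{lemma}\label{lem:regret}
The iterates satisfy
\[
 \sum_{k=1}^K\ip{\mu_k}{g_k}\le KL(\blam)-60\sum_{k=1}^K\KL_k+120\log N+2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, the vector $\log(\mu_k/\mu_{k-1})+\eta g_k$ is constant. Its mean under $\mu_k$ therefore equals its value at any $e$, that is,
\[
 \KL_k+\eta\ip{\mu_k}{g_k}=\log\frac{\mu_k(e)}{\mu_{k-1}(e)}+\eta g_k(e).
\]
Take $e$ attaining the minimum in $L(\blam)$ and sum over $k$. The logarithms add up to $\log\frac{\mu_K(e)}{\mu_0(e)}\le2\log N$. Moreover, $\sum_kg_k(e)=KL(\blam)+\frac12(D\tr\lambda_K^2)(e)\le KL(\blam)+2$. Dividing by $\eta=1/60$ gives the result.
\end{proof}

\subsection{Completing the proof}

We have $KU(\bmu)=\sum_k\ip{\mu_k}{c}+\onenorm{z_K}$. Combining Lemmas~\ref{lem:violation} and~\ref{lem:regret}, and using $5\le8\log2$, gives
\begin{equation}\label{eq:gap}
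 U(\bmu)-L(\blam)\le\frac{120\log N+5}{K}\le\frac{128\log N}{K}.
\end{equation}
The coupling $\piout$ is valid by construction. For a normalized cost, Lemma~\ref{lem:primal}, the bound \eqref{eq:gap} and Lemma~\ref{lem:dual} now give
\[
 \ip{\nu_0}{V^*}\le\ip{\nu_0}{V^{\piout}}\le\frac{U(\bmu)}{1-\gamma}\le\ip{\nu_0}{V^*}+\frac{128\log N}{(1-\gamma)K}.
\]
Undoing the normalization multiplies the error term by $\infnorm{c}/(1-\gamma)$. \qed

\section{The proof of Theorem~\ref{thm:time}}\label{app:time}

\subsection{Arithmetic complexity}

By Section~\ref{sec:impl}, an iteration takes $O(n^\kappa)$ operations. Averaging the three marginals over the iterations gives $U(\bmu)$, $\nu_{\bmu}$ and $C\bmu$, and hence $\hW$ and the row factors of the rounding procedure.

Absorb into each $a_k$ the normalizing constant of $\mu_k$, the factor $1/(K\nu_{\bmu}(s))$ and these row factors. The matrices $F'$, taken together over all $s$, are then a sum of $K$ arrays of the form \eqref{eq:product}. Applying \eqref{eq:three} to each summand gives the column sums, and hence the column factors, which we absorb into each $b_k$. One more application of \eqref{eq:three} gives the row and column sums of every summand of $F''$, and hence $\alpha$, $\beta$ and $\theta$. This takes $O(Kn^\kappa)$ operations in all.

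For each $s$, store the prefix sums of the row sums, indexed by $(k,x')$. To sample from $\piout(\cdot|s)$, draw from the product of $\alpha/\theta$ and $\beta/\theta$ with probability $\theta$. Otherwise, draw $(k,x')$ by binary search and then $y'$ by scanning that row. This proves (a).

\subsection{All pairs of initial states}

We work in phases and maintain a set $\mathcal T$ of unresolved pairs, initially $\Sw$. A phase runs $8K$ iterations with $\nu_0$ uniform on $\mathcal T$. By \eqref{eq:gap}, the number $\ell=U(\bmu)-(1-\gamma)\eps/8$ is at most $L(\blam)$. Define $\sigma$ and $\uV$ from $\blam$ and $\ell$ as in Lemma~\ref{lem:dual}, and let $\Gamma=V^{\piout}-\uV\ge0$. Lemma~\ref{lem:primal} gives $\ip{\nu_0}{\Gamma}\le\eps/8$. By Markov's inequality, at least half of the pairs in $\mathcal T$ have $\Gamma(s)\le\eps/4$.

We recognize such pairs by simulation. From $|V_{\blam}|\le2$, $|A\tr\blam|\le4$ and $\ell\ge-(1-\gamma)/8$, we get $\Gamma\le6$ and $\sigma\le6$. Let $T=\lceil\log(24/\eps)/(1-\gamma)\rceil$, run $\piout$ from $s$, and put
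\[
 Z=\sum_{t<T}\gamma^t\sigma_t,\qquad\text{where }\sigma_t=\sigma(S_t,S_{t+1}).
\]
By Lemma~\ref{lem:dual} and $6\gamma^T\le\eps/4$, the mean $m=\E Z$ lies in $[\Gamma(s)-\eps/4,\,\Gamma(s)]$. Expanding the square and using the Markov property gives
\[
 \E Z^2\le\sum_{t<T}\E\Big[\gamma^t\sigma_t\big(\gamma^t\sigma_t+2\gamma^{t+1}\Gamma(S_{t+1})\big)\Big]\le18m.
\]
Consider the test that accepts $s$ when the average of $J=\lceil648/\eps\rceil$ independent copies of $Z$ is at most $\eps/2$. Chebyshev's inequality bounds its errors as follows.
\begin{itemize}
\item If $\Gamma(s)\le\eps/4$, rejection requires a deviation of $\eps/4$. This has probability at most $72/(J\eps)\le1/3$.
\item If $\Gamma(s)>\eps$, then $m>3\eps/4$ and acceptance requires a deviation of $m/3$. This has probability at most $162/(Jm)\le1/3$.
\end{itemize}
For each $s\in\mathcal T$, take the majority of $O(\log(N/\delta))$ tests. If it accepts, set $\widehat V(s)=\uV(s)$ and $\pi_s=\piout$, and remove $s$ from $\mathcal T$. Stop when $\mathcal T$ is empty or after $1+\lfloor\log_2N\rfloor$ phases, assigning arbitrary outputs to any remaining pairs.

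By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ no majority errs in either of the two cases. Then each phase at least halves $\mathcal T$, so all pairs are resolved. Each resolved pair has $\Gamma(s)\le\eps$, which together with $\uV\le V^*$ gives the claimed inequalities. By \eqref{eq:adjoint}, an entry of $\sigma$ costs $O(1)$ operations once $V_{\blam}$ and its mean are known. The simulations of a phase therefore cost $O(NJT(n+\log K)\log(N/\delta))=\tO(Kn^3\log(1/\delta))$ operations. This proves (b).

\subsection{Finite precision}

Let $\tau$ be a sufficiently large constant multiple of $\lceil\log(nK)\rceil$, and let $\zeta=1/(20K^2)$. We store each $\lambda_k$ with $\tau$ binary digits. The symbols $\mu_k$ and $z_k$ denote the \emph{exact} quantities that the stored multipliers define through \eqref{eq:mu} and \eqref{eq:z}. In particular, \eqref{eq:product} and Lemma~\ref{lem:stable} continue to hold.

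\paragraph{Additive accuracy suffices.} Suppose that the three marginals of each iterate are known with entrywise error $O(n^42^{-\tau})$. We can then compute $\tilde z$ and $\tilde w>0$ within $\ell_1$-distance $\zeta$ of $z=z_{k-1}+A\mu_{k-1}$ and $w=D\mu_{k-1}$. Choose $\lambda_k$ in the box, within $\ell_\infty$-distance $\zeta$ of $\tilde\lambda=\clip(\tilde z/\tilde w)$.

Every $\lambda$ in the box satisfies $\langle\lambda-\tilde\lambda,\tilde z-\tilde w\tilde\lambda\rangle\le0$. Replacing $(\tilde z,\tilde w)$ by $(z,w)$ changes this expression by at most $4\zeta$. Replacing $\tilde\lambda$ by $\lambda_k$ then changes it by at most $\zeta(\onenorm z+3\onenorm w)\le\zeta(4K+12)$. The total is at most $1/K$, so \eqref{eq:vi} holds, and so does \eqref{eq:gap}. The same marginals determine $U(\bmu)$ within $\zeta\le(1-\gamma)\eps$. The final error is therefore at most $2\eps$.

\paragraph{Truncation.} The logarithms of the factors in \eqref{eq:product} change by $O(1)$ per iteration. So the previous iteration supplies a power of two within a constant factor of the total mass of their product, and we divide $a_k$ by it. Write each entry of the three factors, with relative error $O(2^{-\tau})$, as a $\tau$-bit mantissa in $[1,2)$ times a power of two. The exponents have size $O(K)$. By keeping running sums of the multipliers, this takes $\tO(n^3)$ time per iteration.

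Let $E_k(e)$ be the sum of the three exponents belonging to $e$. Then $E_k(e)=\log_2\mu_k(e)+O(1)$. By Lemma~\ref{lem:stable}, there is an absolute constant $h\ge1$ such that
\begin{equation}\label{eq:drift}
 E_k(e)\le h\qquad\text{and}\qquad|E_{k+1}(e)-E_k(e)|\le h.
\end{equation}
As $\tau\ge h$, the transitions with $|E_k(e)|>\tau$ carry total mass $O(n^42^{-\tau})$. It thus suffices to compute the three marginals of the rounded array restricted to $|E_k(e)|\le\tau$, and to normalize them. We will compute these restricted sums \emph{exactly}. As a consequence, all the numbers $E_k(e)$ are determined by the input and do not depend on the random choice made below.

\paragraph{Reducing the exponents.} Fix an integer $p>2\tau$. Replace each entry $r2^j$ of the three factors, where $r$ is the mantissa, by the monomial $r\xi^{j\bmod p}$. Evaluate \eqref{eq:three} modulo $\xi^p-1$. After clearing denominators and substituting a large power of two for $\xi$, this amounts to multiplying integer matrices with $\tO(p)$-bit entries, which takes $\tO(pn^\kappa)$ time.

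In each resulting polynomial, multiply the coefficient of $\xi^{j\bmod p}$ by $2^j$ and sum over $|j|\le\tau$. Every transition with $|E_k(e)|\le\tau$ contributes its correct value. The other contributions come exactly from the transitions with $d_k(e)\le\tau$, where
\[
 d_k(e)=\min_{i\in\mathbb{Z}\setminus\{0\}}|E_k(e)-ip|.
\]
Call these transitions \emph{false} at iteration $k$. Once a false transition is identified, its contribution can be subtracted in $\tO(1)$ time.

If $K\le n^{(4-\kappa)/2}$, take $p=O(K+\tau)$ so large that no transition is ever false. The total time is then $\tO(K^2n^\kappa)$, as required.

\paragraph{Finding the false transitions.} Otherwise, let $p_0=\lceil n^{(4-\kappa)/2}\rceil+2\tau$, and draw $p$ once, uniformly among the $\Omega(p_0/\log p_0)$ primes in $(p_0,2p_0]$. We always have $0\le d_k(e)\le2p_0$. If $d_k(e)=d$, then $p$ divides a nonzero integer among $E_k(e)\pm d$, and such an integer has $O(\log(K+p_0))$ prime factors. Each value of $d$ thus has probability $\tO(1/p_0)$. Summing over $d$ gives
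\begin{equation}\label{eq:harmonic}
 \E\left[\frac1{1+d_k(e)}\right]=\tO(1/p_0).
\end{equation}

For each iteration, keep a list of transitions to be inspected, with all transitions on the first list. When $e$ is inspected at iteration $k$, compute $d=d_k(e)$ and subtract the contribution of $e$ if $d\le\tau$. Then put $e$ on the list for iteration $k+\Delta$, where $\Delta=\max\{1,\lceil(d-\tau)/h\rceil\}$.

For $0<j<\Delta$ we have $hj<d-\tau$, so \eqref{eq:drift} gives $\tau<d_{k+j}(e)\le2d$. The lower bound shows that no false transition is missed. The upper bound, together with $1+d\le(1+\tau+h)\Delta$, shows that every inspection of $e$ except the last satisfies
\[
 \sum_{j=0}^{\Delta-1}\frac1{1+d_{k+j}(e)}\ge\frac{\Delta}{2(1+d)}\ge\frac1{2(1+\tau+h)}.
\]
These ranges of iterations are disjoint. Hence $e$ is inspected at most $1+2(1+\tau+h)\sum_{k=1}^K(1+d_k(e))^{-1}$ times, which is $\tO(1+K/p_0)$ in expectation by \eqref{eq:harmonic}. There are at most $n^4$ transitions and $K>n^{(4-\kappa)/2}$, so the total expected time is
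\[
 \tO\big(n^4+Kn^4/p_0+Kp_0n^\kappa\big)=\tO\big(Kn^{(4+\kappa)/2}\big).
\]
This proves (c). \qed

\section{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

For each of the two terms in $K^*$, we construct two instances of equal size whose distances differ by more than $2\eps$. We then assign a \emph{$k$-type} to every transition, so that the following properties hold for all $k\le k_0$, with the same rules in both instances:
\begin{enumerate}
\item[(i)] the $0$-type determines the initial record;
\item[(ii)] the multiset of all $k$-types is the same in the two instances;
\item[(iii)] the $(k+1)$-type of $e$ determines its $k$-type and the multiset of $k$-types in each of its seven groups.
\end{enumerate}
By induction, the record after $k\le k_0$ rounds is the same function of the $k$-type in both instances. By (ii) the two outputs coincide, so one of them is wrong. More than $k_0$ rounds are therefore needed.

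\subsection{Dependence on the accuracy}

Let $K_1=\frac1{8(1-\gamma)\eps}$. We may assume $K_1>3$, and we set $m=\lfloor K_1\rfloor-1\ge2$. We define two bipartite graphs on $\X\sqcup\Y$ with $|\X|=|\Y|=2m+1$. Both contain an isolated edge $x_0y_0$.
\begin{itemize}
\item The rest of the first graph consists of two paths with $2m$ vertices each.
\item The rest of the second consists of a path with $2m+1$ vertices and both ends in $\X$, and a path with $2m-1$ vertices and both ends in $\Y$.
\end{itemize}
Their maximum matchings have sizes $2m+1$ and $2m$. Let $c$ be $0$ on edges and $1$ elsewhere, and let every row of $P_\X$ and $P_\Y$ be uniform.

All the sets $\Pi_s$ are then equal, so \eqref{eq:bellman} is solved by $V^*=c+\frac\gamma{1-\gamma}\min_{p\in\Pi_s}\ip pc$. By Birkhoff's theorem, the minimum is $0$ in the first instance and $1/(2m+1)$ in the second. Since $2m+1<2K_1$ and $\gamma\ge1/2$, the distances at $x_0y_0$ differ by more than $2\eps$.

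For a vertex $v$ on one of the long paths, let $\phi_k(v)$ be the minimum of $k$ and the distance from $v$ to the nearer end of its path. Let $\phi_k(x_0)=\phi_k(y_0)=*$. Two facts hold for $k\le m-2$.

First, each value of $\phi_{k+1}$ occurs equally often in the two graphs, on each side. Indeed, in both graphs the long paths have two ends in $\X$ and two in $\Y$. For each $j\le m-2$, each side therefore has exactly two vertices at distance $j$ from the nearer end. All vertices at distance greater than $k$ have value $k+1$.

Second, $\phi_{k+1}(v)$ determines $\phi_k(v)$ and the values of $\phi_k$ at the neighbors of $v$. If $\phi_{k+1}(v)=j\le k$, the neighbors are at distance $j+1$ and, when $j\ge1$, at distance $j-1$. If $\phi_{k+1}(v)=k+1$, there are two neighbors and both have $\phi_k=k$. A vertex marked $*$ has one neighbor, also marked $*$.

Let the $k$-type of a pair $xy$ be $(\phi_k(x),\phi_k(y),c(xy))$, and let the $k$-type of $(s,s')$ consist of those of $s$ and $s'$. Property (i) is immediate. By the two facts, $\phi_{k+1}(x')$ determines the multiset of $k$-types of the pairs $x'y''$ with $y''\in\Y$, and symmetrically for $y'$. This settles (iii) for rows and columns. Taking the union over $x'$ shows that the multiset of $k$-types of all pairs is the same in both instances, which gives (ii) and the rest of (iii). We may thus take $k_0=m-2$, and at least $m-1\ge K_1-3$ rounds are needed.

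\subsection{Dependence on the horizon}

Let $K_2=\frac1{4(1-\gamma)}$. We may assume $K_2>3$, and we set $m=\lfloor2K_2\rfloor$. Let $\Y$ have one state, which we omit from the notation, and let $\X=\{0,\dots,m\}\times\{0,1\}$. The chain moves deterministically from $(i,j)$ to $(\min\{i+1,m\},j)$. The cost is $1$ at $(m,1)$ and $0$ elsewhere. The two instances differ only in the initial state $(0,j_0)$, where $j_0\in\{0,1\}$. Since $\gamma^m\ge1-m(1-\gamma)\ge1/2$, their distances differ by $\gamma^m/(1-\gamma)>2\eps$.

For $2k<m$, define
\[
 \phi_k(i,j)=\begin{cases}(i,\ j+j_0\bmod2)&\text{if }i\le k,\\ (i,j)&\text{if }i\ge m-k,\\ i&\text{otherwise.}\end{cases}
\]
Let the $k$-type of $(x,x')$ be $(\phi_k(x),\phi_k(x'),P_\X(x'|x))$. Property (i) holds because $\phi_0$ identifies both the initial state and the state of cost one. Now let $2k+2<m$. The multiset of values of $\phi_{k+1}$ does not depend on $j_0$. A step of the chain preserves $j$ and changes $i$ by at most one. Hence $\phi_{k+1}(x)$ determines the values of $\phi_k$ at $x$, at its successor and at its predecessors, by a rule that does not involve $j_0$. These two observations give (ii) and (iii). At least $m/2-1\ge K_2-3$ rounds are therefore needed.

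In both constructions, $\infnorm c=1$ and $n\le4K^*+2$. \qed

\end{document}
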